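# An Invariant Random Matrix Ensemble with Exactly Solvable Critical Level Statistics for Every β

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct eigenvalue distributions of the invariant form $\prod|\epsilon_j-\epsilon_l|^\beta e^{-\sum V(\epsilon_j)}$ for which the slope $\eta$ of the number variance and the decay rate $a$ of the spacing distribution can be found exactly for every real $\beta>0$. The potential is asymmetric and is infinite on part of the line. Almost all levels are negative. Our results concern the positive levels, a vanishing fraction of the spectrum, which are screened by the negative ones. On a logarithmic scale they converge to the plasma with Boltzmann factor $\prod|\tanh[(u_j-u_l)/2]|^\beta$. We prove that the pressure of this plasma is given, at every activity, by one integral equation of Yang–Yang type, and that it determines $\eta$ and $a$. The slope $\eta$ takes every value in $(0,1)$, and Poisson statistics are reached as the activity tends to zero.

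## I. INTRODUCTION

The levels of a disordered metal obey the Wigner–Dyson statistics of random matrix theory [1], whereas those of an insulator are Poissonian. At the Anderson transition one finds a third behavior [2]. Nearby levels repel, but the number variance is linear and the spacing distribution has an exponential tail:

$$\mathrm{var}(n)\simeq\eta\langle n\rangle,\qquad \ln P(\sigma)\simeq-a\sigma .\tag{1.1}$$

Numerically, both constants move toward the Poisson value 1 as the dimension grows [3].

These features also occur in invariant ensembles $P(\mathbf H)\propto e^{-\mathrm{Tr}V(\mathbf H)}$ when the potential grows only like $A\ln^2|\epsilon|$ [4,5]. Canali [6] studied this family for general Dyson index $\beta$ by mean field theory (MFT) and Monte Carlo simulation. For $\beta=1$, a single value of $A$ reproduced both the spacing distribution and the slope $\eta$ of the three dimensional Anderson model.

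That work also showed two limitations. The constants in Eq. (1.1) were not available exactly for $\beta\ne2$, and the crossover stopped before reaching Poisson statistics. The limit $A\to0$ was later identified as a lattice-like spectrum with $\eta=1/2$ [7,8].

Later analytical results require special values of $\beta$ or a different kind of model. Nishigaki [9] treated $\beta=1,2,4$ for large $A$. For $\beta=2$, related translation invariant kernels arise from discrete ensembles [10], and plasmas near an ideal conductor are solvable [11]. The model with a preferred basis [12] and its Calogero–Sutherland versions [13] are not of the form $e^{-\mathrm{Tr}V}$, and neither are the solvable short-range plasmas [14]. The thermodynamics of the two-component log-gas has been obtained over a range of temperatures by Jack polynomial and field-theoretical methods [15]. We know of no published invariant ensemble with a continuous family of critical statistics that is solved for all $\beta$.

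In this paper we give such an example. Firstly, we show that a conducting half-line of levels converts the logarithmic repulsion among the other levels into the short-range potential $-\beta\ln|\tanh(u/2)|$.

Secondly, we solve the thermodynamics of this plasma, which is our main result. The answer has the form found by Yang and Yang [16], with the phase shift of Sutherland's $1/\sinh^2$ gas [17]. No Bethe ansatz is assumed in the proof.

Finally, we express $\eta$ and $a$ through the solution and show that $\eta$ covers the whole interval $(0,1)$.

Section II defines the ensemble and derives the plasma. Section III constructs its thermodynamic limit, and Section IV contains the exact solution. The level statistics are obtained in Section V and discussed in Section VI. Section VII concludes.

## II. EIGENVALUE STATISTICS AND THE SCREENED PLASMA MODEL

We consider $N$ levels with joint density

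$$\mathcal P(\{\epsilon_j\})\propto\prod_{j<l}|\epsilon_j-\epsilon_l|^\beta\prod_j w(\epsilon_j),\qquad w=e^{-V}\ge0 .\tag{2.1}$$

For $\beta=1,2,4$ these are the eigenvalues of an invariant ensemble. Throughout, $\beta>0$ is arbitrary and $g=\beta/2$.

The *plasma* with integrable activity $z(u)\ge0$ is the grand canonical gas on the line with partition function

$$\Xi[z]=\sum_{n\ge0}\frac1{n!}\int\prod_{j<l}e^{-U(u_j-u_l)}\prod_j z(u_j)\,du_j,\qquad U(u)=-\beta\ln\tanh\frac{|u|}2 .\tag{2.2}$$

### A. The ensemble

Selberg's integral [1] gives

$$Z_M=\frac1{M!}\int_{[0,1]^M}\prod_{j<l}|t_j-t_l|^\beta\,dt=\prod_{j=0}^{M-1}\frac{\Gamma(1+jg)^2\,\Gamma(g+jg)}{\Gamma(g)\,\Gamma(2+(M+j-1)g)} .$$

Set $r_M=Z_{M+1}/Z_M$. By Stirling's formula, $r_M\sim\mathrm{const}\cdot M^{g-1}4^{-\beta M}$.

For $\epsilon>0$ write $\epsilon=e^{2u}$ and $\zeta=\tanh(u/2)$. Fix $z>0$ and a bounded interval $\Lambda$, and define

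$$w(\epsilon)\,d\epsilon=\begin{cases}(1-\epsilon)^{-\beta(N-1)-2}\,d\epsilon,&\epsilon<0,\\[2pt] z\,r_{N-1}\,(1-\zeta)^{2\beta(N-1)}(1-\zeta^2)^{1+g}\,1_\Lambda(u)\,du,&\epsilon>0.\end{cases}\tag{2.3}$$

On the positive axis the potential cancels the mean field of the negative levels. The same tuning at a single point is known as the birth of a cut [18].

**Result 1.** *As $N\to\infty$, the positive levels of the ensemble (2.3), in the variable $u$, converge in total variation to the plasma with activity $z1_\Lambda$.*

### B. Integration over the negative levels

For a negative level put $t=1/(1-\epsilon)=\sin^2(\theta/2)$. The distances between two negative levels, between levels of opposite sign, and between two positive levels are, respectively,

$$\frac{|t-t'|}{tt'},\qquad \frac{1-2\zeta\cos\theta+\zeta^2}{t(1-\zeta)^2},\qquad \frac{4|\zeta-\zeta'|(1-\zeta\zeta')}{(1-\zeta)^2(1-\zeta')^2}.$$

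The weight cancels all the denominators and the Jacobian $t^{-2}$. After division by $Z_N$, the weight for having exactly $n$ positive levels, at $u_1,\dots,u_n$, is therefore

$$J_{N,n}=z^n\,\frac{r_{N-1}^nZ_{N-n}}{Z_N}\prod_j(1-\zeta_j^2)^{1+g}\prod_{j<l}|4(\zeta_j-\zeta_l)(1-\zeta_j\zeta_l)|^\beta\,\Big\langle e^{\sum f(\theta_m)}\Big\rangle_{N-n}.\tag{2.4}$$

The average is taken with the normalized integrand of $Z_{N-n}$, and

$$f(\theta)=\beta\sum_j\ln(1-2\zeta_j\cos\theta+\zeta_j^2).$$

We use the central limit theorem for one-cut $\beta$-ensembles [19], here with zero potential and two hard edges. For a real analytic $f=\sum_{m\ge1}f_m\cos m\theta$ it states that

$$\lim_{M\to\infty}\ln\Big\langle e^{\sum f}\Big\rangle_M=\Big(\frac14-\frac1{2\beta}\Big)[f(0)+f(\pi)]+\frac1{4\beta}\sum_m mf_m^2 .\tag{2.5}$$

The functionals on the left are convex and continuous on the Banach space of such $f$ that are bounded and analytic in a fixed strip. By uniform boundedness, the convergence is uniform on compact sets of $f$.

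In our case $f_m=-(2\beta/m)\sum_j\zeta_j^m$, so the average in Eq. (2.4) tends to

$$\prod_j(1-\zeta_j^2)^{g-1}\prod_{j,l}(1-\zeta_j\zeta_l)^{-\beta}.$$

The prefactor $r_{N-1}^nZ_{N-n}/Z_N$ tends to $4^{-\beta n(n-1)/2}$. Hence, uniformly on $\Lambda^n$,

$$J_{N,n}\to z^n\prod_{j<l}\Big|\frac{\zeta_j-\zeta_l}{1-\zeta_j\zeta_l}\Big|^\beta=z^n\prod_{j<l}e^{-U(u_j-u_l)} .\tag{2.6}$$

It remains to control large $n$. We claim that $b_n=\int_{\Lambda^n}J_{N,n}/n!$ is log-concave in $n$. Let $x$ and $x'$ be increasing configurations of $N$ levels, with $n+1$ and $n-1$ positive entries. Writing $\wedge$ and $\vee$ for minimum and maximum, form

$$(x_1\wedge x_2',\dots,x_{N-1}\wedge x_N',\,x_N),\qquad (x_1',\,x_1\vee x_2',\dots,x_{N-1}\vee x_N').$$

Both are increasing and have $n$ positive entries. The product of the two Vandermonde determinants has not decreased. Indeed, the distances to $x_N$ and to $x_1'$ can only grow, and for the other pairs

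$$(y-x)(y'-x')\le(y\wedge y'-x\wedge x')(y\vee y'-x\vee x')\qquad(x<y,\ x'<y').$$

The four-function theorem [20] says that if nonnegative functions satisfy $f_1(x)f_2(x')\le f_3(x\wedge x')f_4(x\vee x')$, then $\int f_1\int f_2\le\int f_3\int f_4$ for any product measure. Apply it on $\mathbb R^{N-1}$ at fixed $x_N,x_1'$, and then integrate over these two variables. This gives $b_{n+1}b_{n-1}\le b_n^2$.

By Eq. (2.6), $\lim_N b_{n+1}/b_n\le z|\Lambda|/(n+1)$. Log-concavity then gives $b_{n+1}/b_n\le1/2$ for all $n$ beyond a fixed value and all large $N$. Dominated convergence proves Result 1.

### C. A potential independent of N

The same limit can be obtained from one fixed weight. By Result 1 and truncation, choose weights $w_j$ with compact support in $\mathbb R\setminus\{0\}$, and sizes $N_j$, whose positive levels are within $2^{-j}$ of the plasma on $[-j,j]$ in total variation. Put $M_j=N_1+\dots+N_j$, $W_0=0$ and

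$$W_j(\epsilon)=W_{j-1}(\epsilon)+R_j^{g-1}|\epsilon|^{-\beta M_{j-1}}w_j(\epsilon/R_j).$$

Take $N\le M_j$ levels with weight $W_j$, and let $R_j\to\infty$. The configurations with $m$ levels in the support of $W_{j-1}$ have total weight asymptotic to a positive constant times

$$R_j^{\,g[(N-M_{j-1})^2-(m-M_{j-1})^2]}.$$

Thus in the limit $m=\min(N,M_{j-1})$, and these $m$ levels follow the ensemble with weight $W_{j-1}$. If $N=M_j$, the remaining levels, divided by $R_j$, follow the ensemble with weight $w_j$.

Choose $R_j$ so large that these statements hold with error $2^{-j}$, and that the new term adds at most $2^{-j}$ to each absolute moment of order up to $\beta(M_{j-1}-1)$. Then $W=\lim W_j$ has finite moments of all orders. Now remove the outer terms one at a time. For every $N\ge M_j$, the positive levels of $W$ with $u=\frac12\ln(\epsilon/R_j)\in[-j,j]$ follow the plasma on $[-j,j]$, with error $O(2^{-j})$.

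## III. THERMODYNAMIC LIMIT OF THE PLASMA

### A. The pressure

Since $U\ge0$, the density of the plasma is at most its activity. Suppose $z_1,z_2\le\bar z$ are supported on opposite sides of a point. Jensen's inequality gives

$$0\le\ln\Xi[z_1]+\ln\Xi[z_2]-\ln\Xi[z_1+z_2]\le\bar z^2\int_0^\infty uU(u)\,du<\infty .\tag{3.1}$$

Hence, with $z=e^\mu$,

$$\ln\Xi[z1_{[0,\ell]}]=\ell\,p(\mu)+O(z^2)\tag{3.2}$$

uniformly in $\ell$. The pressure $p$ is convex, and $0\le p\le e^\mu$.

We shall also place the plasma in a shallow linear well, with activity

$$z_\delta(u)=z\,e^{\delta u}(1-e^u)^{g-1}1_{u<0}.$$

Then

$$\lim_{\delta\to0}\delta\ln\Xi[z_\delta]=\int_{-\infty}^\mu p(t)\,dt .\tag{3.3}$$

To see this, cut $[-T/\delta,0]$ into boxes of length about $\delta^{-1/2}$. Deleting the box next to the origin and the region $u<-T/\delta$ changes $\ln\Xi$ by at most the integral of the deleted activity, which is $O(\delta^{-1/2}+e^{-T}/\delta)$. On the other boxes use monotonicity in the activity and Eqs. (3.1) and (3.2). This gives a Riemann sum for Eq. (3.3), and we finally let $T\to\infty$.

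### B. Decay of correlations

Let $X,X'$ be independent plasmas whose activities are at most $\bar z$ and agree within distance $d$ of a bounded interval $I$. Let $F$ depend only on the points in $I$, and $G$ only on those at distance at least $d$ from $I$. For $H=[F(X)-F(X')]G(X)$ we claim

$$|\langle H\rangle|\le Ce^{-c\sqrt d}\,\langle H^2\rangle^{1/2},\tag{3.4}$$

where $C,c>0$ depend only on $\bar z$ and $\beta$.

We use a cluster representation of the Edwards–Sokal type [21]. Join each point of $X$ to each point of $X'$ independently, with probability $1-e^{-U}$. In the joint weight, every joined pair of points of $X\cup X'$ contributes $1-e^{-U}$ and every other pair contributes $e^{-U}$.

Suppose the clusters meeting $I$ stay within distance $d$ of it. Exchanging their points between $X$ and $X'$ then preserves the weight and reverses the sign of $H$. By the Cauchy–Schwarz inequality, it suffices to bound the probability of the opposite event.

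A repulsive gas is dominated by the Poisson process with the same activity [22]. We may therefore use Poisson points of density $2\bar z$, with every pair joined independently with probability $1-e^{-U}$. A given location is crossed by no bond with positive probability. For this it is enough that a large neighborhood is empty and that no bond jumps over it.

Place about $\sqrt d$ test locations, $\sqrt d$ apart, on each side of $I$. An escaping cluster crosses all those on one side. Crossings by bonds longer than $\sqrt d/2$ have total probability $O(e^{-\sqrt d/4})$. Crossings by shorter bonds are independent for different locations. This proves Eq. (3.4).

Taking $G=1$, we see that the plasma with activity $z1_\Lambda$ converges, as $\Lambda\uparrow\mathbb R$, to a translation invariant process. Taking equal activities, we see that the covariances of counts in unit intervals are summable, uniformly in $\Lambda$ and in bounded $z$. Poisson domination supplies the required moments.

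Consequently the first two $\mu$-derivatives of $\ell^{-1}\ln\Xi[z1_{[0,\ell]}]$ converge locally uniformly, and $p$ is $C^2$. In the infinite plasma, the number of points in $[0,\ell]$ satisfies

$$\langle n\rangle=p'\ell,\qquad \mathrm{var}(n)=p''\ell+o(\ell).\tag{3.5}$$

## IV. THE EXACT EQUATION OF STATE

### A. The integral equation

We write $Dk=dk/2\pi$, and take convolutions and $L^2$ norms with this measure. With $\psi=\Gamma'/\Gamma$, define

$$q(k)=2^g\,\frac{|\Gamma(g/2+ik)|^2}{\Gamma(g)},\qquad \varphi(k)=2\,\mathrm{Re}\,[\psi(g+ik)-\psi(1+ik)].\tag{4.1}$$

**Result 2.** *For every $\beta>0$ and $z=e^\mu>0$, the equation*

$$\ln y(k)=\ln[zq(k)]-\int\varphi(k-k')\ln[1+y(k')]\,Dk'\tag{4.2}$$

*has exactly one positive solution with $\ln(1+y)\in L^2$. The pressure of the plasma is*

$$p(\mu)=\int\ln[1+y(k)]\,Dk .\tag{4.3}$$

We first solve Eq. (4.2). The function $q$ is the Fourier transform of $\cosh^{-g}(u/2)$. It decays exponentially, and $\int q\,Dk=1$. Also,

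$$\varphi(k)=\int\chi(u)e^{iku}\,du,\qquad \chi(u)=\frac{1-e^{(1-g)|u|}}{e^{|u|}-1}.\tag{4.4}$$

The function $\chi$ is integrable. By convexity of the exponential, it lies between $0$ and $g-1$.

Put $L=\ln(1+y)$, $c=\max(g-1,0)$ and $\Phi(L)=\ln(e^L-1)+cL$. Equation (4.2) becomes

$$L=\Phi^{-1}\big(\ln zq+cL-\varphi*L\big).$$

Since $\Phi'>1+c$, the right side has Lipschitz constant at most $|g-1|/(1+c)<1$ in $L^2$. At $L=0$ it is bounded by $\ln(1+zq)\in L^2$. There is therefore a unique fixed point. Since $\varphi*L$ is bounded and continuous, $y$ is continuous and decays exponentially.

### B. The partition function as a trace

For increasing tuples $u$ and $v$, let $\Sigma u=\sum u_j$ and

$$\Delta(u)=\prod_{j<l}2\sinh\frac{u_l-u_j}2,\quad S(u,v)=\prod_{j,l}\Big|2\sinh\frac{u_j-v_l}2\Big|^{g-1},\quad Q(u,v)=\prod_{j,l}\Big(2\cosh\frac{u_j-v_l}2\Big)^{-g}.$$

The kernel $Q$ is known as the Baxter operator of the hyperbolic Calogero–Sutherland system [23]. Our starting observation is that its diagonal is the Boltzmann factor of the plasma:

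$$Q(u,u)\,\Delta(u)^{2g}=2^{-ng}\prod_{j<l}e^{-U(u_j-u_l)} .\tag{4.5}$$

Write $v\prec u$ for $u_1<v_1<u_2<\dots<v_{n-1}<u_n$. For real momenta define $\Psi_{k_1}(u)=e^{ik_1u}$ and

$$\Psi_{k_1\dots k_n}(u)=\Delta(u)^{1-2g}\int_{v\prec u}e^{ik_n(\Sigma u-\Sigma v)}S(u,v)\,\Delta(v)\,\Psi_{k_1\dots k_{n-1}}(v)\,dv .\tag{4.6}$$

Up to a constant this is the Heckman–Opdam function of type A [24]. Clearly $|\Psi_k|\le\Psi_0$.

We use three published facts, each valid for all $g>0$. Below, $k_{jl}=k_j-k_l$, and $\propto$ hides a positive constant depending only on $n$ and $g$.

**(i) Plancherel theorem** [25]. The map $f\mapsto\int f\,\overline{\Psi_k}\,\Delta^{2g}du$ is a constant multiple of a unitary map from $L^2(\Delta^{2g}du)$ onto the symmetric functions in $L^2(m(k)dk)$, where

$$m(k)=\prod_{j\ne l}\frac{\Gamma(g+ik_{jl})}{\Gamma(ik_{jl})}.$$

**(ii) Cauchy identity** [24]. For $\delta>0$,

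$$\int_{u_1<\dots<u_n<0}|\Psi_k(u)|^2\Delta(u)^{2g}\prod_je^{\delta u_j}(1-e^{u_j})^{g-1}\,du\;\propto\;\prod_{j,l}\frac{\Gamma(\delta+ik_{jl})}{\Gamma(\delta+g+ik_{jl})}.$$

**(iii) Dixon's transformation** [26]. Let $a_0<\dots<a_n$ and $b_0<\dots<b_m$ lie in disjoint intervals. Let the exponents $\alpha_j,\gamma_l$ have positive real parts and satisfy $\sum\alpha_j=\sum\gamma_l$. Then

$$\frac{\prod_{j,l}|a_j-b_l|^{\gamma_l}\prod_{j<l}|a_j-a_l|^{1-\alpha_j-\alpha_l}}{\prod_j\Gamma(\alpha_j)}\int_{x\prec a}\prod_{j<l}(x_l-x_j)\prod_{j,l}|x_j-a_l|^{\alpha_l-1}\prod_{j,l}|x_j-b_l|^{-\gamma_l}\,dx$$

is unchanged when $(a,\alpha)$ and $(b,\gamma)$ are exchanged. By Möbius covariance one may take $a_n=\infty$ and omit the distances to it.

Apply (iii) with

$$a=(0,e^{v_1},\dots,e^{v_{n-1}},\infty),\qquad \alpha=(g/2+ik_n,\,g,\dots,g,\,g/2-ik_n).$$

For $b$ take the $n$ points $-e^{u_j}$, each with exponent $g$. In logarithmic variables the result is

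$$\begin{aligned}&\Delta(v)^{1-2g}\int_{u'\succ v}e^{ik_n(\Sigma u'-\Sigma v)}Q(u,u')S(u',v)\Delta(u')\,du'\\&\qquad=2^{-g}q(k_n)\,\Delta(u)^{1-2g}\int_{v'\prec u}e^{ik_n(\Sigma u-\Sigma v')}S(u,v')Q(v',v)\Delta(v')\,dv' .\end{aligned}$$

Multiply by $\Delta(v)^{2g}\Psi_{k_1\dots k_{n-1}}(v)$ and integrate over $v$. Induction on $n$ gives the Baxter eigenvalue relation

$$\int Q(u,u')\Psi_k(u')\Delta(u')^{2g}\,du'=2^{-ng}\prod_jq(k_j)\;\Psi_k(u).\tag{4.7}$$

At $k=0$ all integrands are positive. That case proves absolute convergence and justifies the interchange of integrals for every real $k$.

For fixed $u$ we have $Q(u,v)^2\Delta(v)^{2g}\le C_ue^{-g\sum|v_j|}$. Thus (i) applies to $Q(u,\cdot)$ and gives

$$Q(u,v)\propto\int\Psi_k(u)\overline{\Psi_k(v)}\,m(k)\prod_jq(k_j)\,Dk_j .\tag{4.8}$$

Since $m$ grows polynomially, the integral converges locally uniformly. Both sides are continuous, so we may set $v=u$.

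Now insert Eq. (4.8) in Eq. (4.5) and integrate using (ii). The integrand is nonnegative. Put $h(s)=\Gamma(1+s)/\Gamma(g+s)$ and use Cauchy's determinant,

$$\det\frac1{\delta+ik_{jl}}=\delta^{-n}\prod_{j<l}\frac{k_{jl}^2}{\delta^2+k_{jl}^2}.$$

We obtain the exact identity

$$\int\prod_{j<l}e^{-U(u_j-u_l)}\prod_jz_\delta(u_j)\,du_j=\int\det\Big[\frac1{\delta+ik_{jl}}\Big]\prod_{j,l}\frac{h(\delta+ik_{jl})}{h(ik_{jl})}\prod_jzq(k_j)\,Dk_j .\tag{4.9}$$

The constant of proportionality is 1, because it is independent of $\delta$ and both sides are asymptotic to $(z/\delta)^n$ as $\delta\to0$.

### C. The limit of a shallow well

Integrals with the structure of Eq. (4.9) lead to Yang–Yang equations in the work of Nekrasov and Shatashvili [27]. A solvable slowly varying potential was used by Spohn [28] for the Toda chain. We take the limit by a large deviation argument, in the spirit of Ref. [29].

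Let $y$ solve Eq. (4.2), and identify $L=\ln(1+y)$ with the measure $L\,Dk$. Our reference system is the free Fermi gas with partition function

$$\mathcal D_\delta[y]=\sum_n\frac1{n!}\int\det\Big[\frac1{\delta+ik_{jl}}\Big]\prod_jy(k_j)\,Dk_j=\det(1+y^{1/2}By^{1/2}).$$

Here $B$ is multiplication by $e^{\delta u}1_{u<0}$ in the variable conjugate to $k$. Denote averages in this gas by $\mathbb E$, and put $\nu=\delta\sum_j\delta_{k_j}$, where $\delta_{k_j}$ is a unit mass.

*The reference gas.* The Hilbert–Schmidt norm of $yB$ is $O(\delta^{-1/2})$. That of the commutator $[y,B]$ is $o(\delta^{-1/2})$, by continuity of translations in $L^2$. Commuting the factors therefore gives

$$\delta\,\mathrm{Tr}(yB)^m=\delta\,\mathrm{Tr}\,y^mB^m+o(1)=\frac1m\int y^mDk+o(1).$$

Approximating $\ln(1+x)/x$ uniformly by polynomials, we find

$$\delta\ln\mathcal D_\delta[y]\to\int\mathcal G(\ln y)\,Dk,\qquad \mathcal G(t)=\int_{-\infty}^t\ln(1+e^s)\,ds .$$

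The same holds for $ye^f$ with $f$ bounded and continuous. Hence

$$\delta\ln\mathbb E\,e^{\nu(f)/\delta}\to\int[\mathcal G(\ln y+f)-\mathcal G(\ln y)]\,Dk\le L(f)+\tfrac12\|f\|_2^2 ,\tag{4.10}$$

where we used $0<\mathcal G''<1$. For the function $tf$ the limit is $tL(f)+O(t^2)$. Chebyshev's inequality then shows that $\nu\to L$ weakly in probability.

*The interaction.* For a finite signed measure $\xi$, let

$$\mathcal E(\xi)=\iint\varphi(k-k')\,d\xi\,d\xi'=\int\chi(u)\,|\hat\xi(u)|^2\,du,\qquad \hat\xi(u)=\int e^{iku}d\xi .$$

Fix $M=3z+\int L\,Dk$. The $n$th term of $\Xi[z_\delta]$ is at most $(\int z_\delta)^n/n!$, so the terms with $n>M/\delta$ sum to $o(1)$.

For $n\le M/\delta$, the double product in Eq. (4.9) equals $\exp[-\mathcal E(\nu)/2\delta+O(1)]$. This follows from the boundedness of $\psi'$ on $\mathrm{Re}\,s\ge\min(g,1)$. Substituting $zq=ye^{\varphi*L}$ and completing the square, the sum of these terms is

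$$e^{O(1)}\,\mathcal D_\delta[y]\,e^{\mathcal E(L)/2\delta}\;\mathbb E\Big[1_{\nu(\mathbb R)\le M}\,e^{-\mathcal E(\nu-L)/2\delta}\Big].\tag{4.11}$$

*Upper bound.* We show that the last expectation is at most $e^{o(1/\delta)}$. For $g\ge1$ this holds because $\mathcal E\ge0$.

Let $g<1$. On $\{\nu(\mathbb R)\le M\}$ the energy is bounded. Also, by Cauchy's determinant,

$$\mathbb E\,e^{\nu(|k|^{1/2})/\delta}\le\exp\Big(\delta^{-1}\int ye^{|k|^{1/2}}Dk\Big).$$

For large $M'$ we may thus restrict $\nu$ to the weakly compact set $\{\nu(\mathbb R)\le M,\ \nu(|k|^{1/2})\le M'\}$. On this set $\mathcal E(\nu-L)$ is continuous.

Given $\nu_0$ in this set, choose $f=-\varphi*(\nu_0-L)$, which is bounded, continuous and square integrable. Since $-1\le\chi\le0$,

$$(\nu_0-L)(f)-\tfrac12\|f\|_2^2=\int\big(-\chi-\tfrac12\chi^2\big)\,|\hat\nu_0-\hat L|^2\,du\ge-\tfrac12\mathcal E(\nu_0-L).$$

With the same $f$, this inequality persists near $\nu_0$ up to an arbitrarily small error $\tau$. Finitely many such neighborhoods cover the set. By Eq. (4.10), each contributes at most $e^{(\tau+o(1))/\delta}$. The bound follows.

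*Lower bound.* Changing $z$ to $ze^\lambda$ inserts the factor $e^{\lambda\nu(\mathbb R)/\delta}$ in the expectation in Eq. (4.11). We may restrict that expectation to a small neighborhood of $L$, whose probability tends to 1.

Put $\Omega=\int\mathcal G(\ln y)\,Dk+\frac12\mathcal E(L)$. The two bounds and Eq. (3.3) give

$$\int_{-\infty}^{\mu+\lambda}p(t)\,dt\ \ge\ \Omega+\lambda\int L\,Dk$$

for all real $\lambda$, with equality at $\lambda=0$. Since $p$ is continuous, differentiation at $\lambda=0$ yields $p(\mu)=\int L\,Dk$. This proves Result 2.

For $\beta=2$ the kernel $\varphi$ vanishes, and we recover the free fermion formula $p=\int\ln(1+2\pi z/\cosh\pi k)\,Dk$. As a check with interaction, take $\beta=4$. Equations (4.2) and (4.3) give $p=z-\frac83z^2+\dots$, in agreement with the Mayer coefficient $\frac12\int(e^{-U}-1)\,du=-\frac83$.

## V. THE LEVEL STATISTICS

We take $N\to\infty$ and then $\Lambda\uparrow\mathbb R$. Call the limiting density $A=p'(\mu)$. The unfolded variable is then $s=\frac A2\ln\epsilon$, so $A$ has the same meaning as in Ref. [6].

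Let $\vartheta=y/(1+y)$, and let $v(k)$ be the bounded solution of the linear equation $v=1-\varphi*(\vartheta v)$.

**Result 3.** *For every $\beta>0$ and $z>0$, the limiting process of unfolded positive levels is translation invariant, and*

$$\mathrm{var}(n)=\eta\langle n\rangle+o(\langle n\rangle),\qquad C^{-1}\le\frac{P(\sigma)}{\tanh^\beta(\sigma/2A)\,e^{-a\sigma}}\le C\quad(\sigma>0),$$

*where $C$ depends only on $z$ and $\beta$. The constants are*

$$A=\int\vartheta v\,Dk,\qquad \eta=\frac1A\int\vartheta(1-\vartheta)v^3Dk,\qquad a=\frac1A\int\ln(1+y)\,Dk .\tag{5.1}$$

*As $z\to0$ the process becomes Poissonian, and $\eta,a\to1$. As $z\to\infty$, $a\sim\pi^2\beta A/4$. Every value of $\eta$ in $(0,1)$ occurs.*

### A. The number variance

Equation (3.5) gives $\eta=p''/p'$. To compute the derivatives, regard Eq. (4.2) as an equation for $\ln(y/q)$ in the space of bounded continuous functions.

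Its linearization $f\mapsto f+\varphi*(\vartheta f)$ is the identity plus a compact operator. By Eq. (4.4), a null vector satisfies

$$\int\vartheta f^2\,Dk\le\max(1-g,0)\int\vartheta^2f^2\,Dk,$$

so it vanishes. Hence $v$ exists and is unique. The implicit function theorem shows that $y$ and $p$ are real analytic in $\mu$, with $\partial_\mu\ln y=v$.

This gives $p'=\int\vartheta v\,Dk$. Next put $\omega=\partial_\mu(\vartheta v)$, so that $\partial_\mu v=-\varphi*\omega$. Then

$$p''=\int\omega\,[v+\varphi*(\vartheta v)]\,Dk=\int v\,(\omega-\vartheta\,\partial_\mu v)\,Dk=\int\vartheta(1-\vartheta)v^3Dk .$$

### B. The level spacing distribution

Cut the line at $0$ and $\ell$, and apply Eqs. (3.1) and (3.2). For the number $n$ of points in $[0,\ell]$ we obtain

$$\ln\langle e^{\lambda n}\rangle=\ell\,[p(\mu+\lambda)-p(\mu)]+O(1),\qquad \ln\mathrm{Prob}(n=0)=-\ell\,p(\mu)+O(1),\tag{5.2}$$

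uniformly in $\ell$ and in $\Lambda\supset[0,\ell]$. Thus Result 2 determines the full counting statistics of long windows.

The density of pairs of consecutive points at $0$ and $\ell$ is

$$z^2e^{-U(\ell)}\,\mathrm{Prob}(n=0)\,\Big\langle e^{-\sum_j[U(u_j)+U(u_j-\ell)]}\,\Big|\,n=0\Big\rangle .$$

By Jensen's inequality the last factor lies between $e^{-2z\int U}$ and 1. These bounds pass to the infinite plasma. Setting $\sigma=A\ell$ gives the estimate of $P(\sigma)$ with $a=p/A$.

### C. The two ends of the crossover

The same Jensen bound places the $m$-point correlation function between $z^me^{-mz\int U}\prod e^{-U}$ and $z^m$. As $z\to0$ it follows that $A=z+O(z^2)$ and $a\to1$. All unfolded correlation functions tend to 1 away from the diagonals, which gives the Poisson limit.

For the variance, use two copies as in Section III B and write $\mathrm{var}(n)=\frac12\langle(n-n')^2\rangle$. The diagonal terms give $\langle n\rangle$, and pairs in different clusters cancel. Summing over paths, the mean number of connected ordered pairs is at most

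$$2z\ell\sum_{m\ge1}\Big(2z\int U\Big)^m=O(z^2\ell).$$

Hence $\eta=1+O(z)$.

For large $z$ we use

$$U=2\beta\sum_{m\ \rm odd}\frac{e^{-m|u|}}m,\qquad \int U=\frac{\pi^2\beta}2 .$$

By Jensen's inequality, the $n$th term of $\Xi[z1_{[0,\ell]}]$ is at least $(z\ell)^ne^{-n^2\int U/2\ell}/n!$. Taking $n\approx\ell\mu/\int U$ gives $p\ge(1-o(1))\,\mu^2/\pi^2\beta$.

For the converse, note that the kernel $e^{-m|u|}$ is positive definite. On $[0,\ell]$, the measure $m\,du$ with unit masses added at both ends has constant potential 2. The Cauchy–Schwarz inequality therefore gives

$$\sum_{j,l}e^{-m|u_j-u_l|}\ge\frac{2n^2}{m(\ell+2)}.$$

Replacing $U$ by a partial sum $\tilde U$ yields $p\le1+[\mu+\tilde U(0)/2]^2/(2\int\tilde U)$. Letting the partial sum grow, and then using convexity of $p$, we conclude that

$$p\sim\frac{\mu^2}{\pi^2\beta},\qquad A\sim\frac{2\mu}{\pi^2\beta},\qquad a\sim\frac{\pi^2\beta A}4 .\tag{5.3}$$

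Finally, $\eta=\partial_\mu\ln A$ is continuous and nonnegative. It tends to 1 as $\mu\to-\infty$, and by Eq. (5.3) its lower limit as $\mu\to\infty$ is 0. This completes the proof of Result 3.

## VI. DISCUSSION AND CONNECTION WITH THE ANDERSON MODEL

Integrating the anomalous correlation found by Canali [6] gives the MFT value $\eta=2/(\pi^2\beta A)$. In our ensemble $A\eta=\partial_\mu A$, so Eq. (5.3) shows that the average of $A\eta$ over $[0,\mu]$ tends to $2/\pi^2\beta$. In this averaged sense the example shares the mean field regime of the squared logarithmic potential. Equation (5.1) holds at every activity, including the strongly coupled region needed for the Anderson model.

The two ensembles behave differently at small $A$. The even potential saturates at $\eta=1/2$ [7,8], while the slopes measured in high dimensions lie above this value [3]. Result 3 shows that invariance alone does not exclude such slopes for a part of the spectrum, in any symmetry class.

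The example has limitations. Its critical levels are a vanishing fraction of all levels, and its potential is specially tuned. We have not solved the squared logarithmic ensemble itself, and we have not computed the two-level function for general $\beta$. Nor do we claim that the plasma describes the Anderson transition. It does supply, for each $\beta$, an exact curve $(\eta,a)$ with no further parameter, which can be compared with numerical data.

## VII. CONCLUSIONS

We have constructed invariant ensembles whose positive levels converge to a plasma with a hyperbolic tangent interaction. Its Boltzmann factor is the diagonal of a Baxter operator, and this leads to a rigorous Yang–Yang equation for all $\beta>0$ and all activities. The equation gives the counting statistics of long windows, the slope of the number variance and the decay rate of the spacing distribution. For these levels the slope takes every value in $(0,1)$, and the crossover extends to Poisson statistics.
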